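# Gaussian Smoothing as Implicit Ensembling: Exact Stability-Fidelity Curves for Trained Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based saliency maps change when a neural network is retrained. Gaussian smoothing reduces this change, but moves the map away from the network's own gradient. Existing theory bounds both effects from above and does not say whether smoothing discards signal or noise. We answer this question for depth-$k$ ReLU networks trained by gradient descent in the infinite-width kernel limit. On well-separated high-dimensional data, Simple-Grad has constant error until the sample size is exponential in $k^2$, for every loss and training schedule. For polynomial targets on the sphere, Smooth-Grad recovers the gradient of the true regression function from polynomially many samples, even when the network interpolates noisy labels. We compute the limiting stability and fidelity curves exactly, and show that the lost fidelity consists entirely of initialization noise. We also prove a separation caused by the training set alone, and locate the noise level at which Smooth-Grad of an untrained network becomes a copy of its input.

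## 1 INTRODUCTION

Neural networks are increasingly used to study the processes that generate their data. A common procedure is to fit a network and read its input gradient, the Simple-Grad map (Simonyan et al., 2013), as a description of how the label depends on the features. This is justified only if the map reflects the data distribution. In practice, networks trained on the same task often produce very different maps (Arun et al., 2021; Woerl et al., 2023).

Ye and Farnia (2025) observed that Smooth-Grad (Smilkov et al., 2017) brings the maps of independently trained networks closer together, at the cost of fidelity to Simple-Grad. They proved upper bounds on both errors for smooth activations, decaying step sizes, and training sets that differ in one sample. Their experiments, however, use deep ReLU networks trained for many epochs on disjoint data. Upper bounds also leave the main question open. Is Simple-Grad actually wrong about the underlying phenomenon, and does smoothing make it right?

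In this work, we answer both questions for fully connected ReLU networks in the infinite-width kernel limit. Let $k$ be the depth, $m$ the input dimension, and $\sigma$ the noise level relative to the root-mean-square pixel value. Consider networks that interpolate polynomially many noisy observations of a polynomial target on the sphere. If $\sigma\to0$ and $k\sigma/(3\pi)\to t$, Theorem 8 gives

$$
\begin{aligned}
\epsilon^2_{\rm stability}&\to 2(1+\sqrt2\,t)^{-3},\\
\epsilon^2_{\rm fidelity}&\to 1-2(1+t)^{-3}+(1+\sqrt2\,t)^{-3},\\
\epsilon^2_{\rm discovery}&\to (1+\sqrt2\,t)^{-3}.
\end{aligned}\tag{1}
$$

The last quantity is the squared distance to the gradient of the true regression function. The first two lines prove the observed trade-off. The third changes its interpretation: as the map becomes less faithful to Simple-Grad, it converges to the truth.

The reason is a separation of scales. Most of the gradient of a randomly initialized network comes from polynomial components of degree about $k^2$. Training on $n$ separated samples corrects degrees only up to about $\log n$. Smoothing suppresses degrees above $\sigma^{-2}$, and this cutoff can be placed between the two.

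Our main contributions are:

- An exponential sample complexity lower bound for Simple-Grad, together with a polynomial upper bound for Smooth-Grad.
- The exact curves (1), and a proof that one smoothed network has the variance of an ensemble of $(1+\sqrt2k\sigma/(3\pi))^3$ networks on any separated training set.
- A fixed-depth separation in which label noise makes Simple-Grad diverge while Smooth-Grad converges.
- A threshold $\sigma\asymp m^{1/3}/k$ for the behavior of Smooth-Grad under model randomization.

## 2 RELATED WORK

**Gradient-based Interpretation.** Smilkov et al. (2017) conjectured that noisy maps arise from rapidly fluctuating derivatives and asked for theoretical support. Balduzzi et al. (2017) described the decorrelation of input gradients with depth at initialization. Yeh et al. (2019) showed that smoothing can lower input sensitivity without worsening their infidelity measure. That result concerns a fixed model, whereas ours concern retraining and the data-generating function.

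**Stability Analysis for Interpretation Maps.** Ye and Farnia (2025) build on the stability analysis of Hardt et al. (2016). Woerl et al. (2023) found experimentally that initialization noise survives training, and proposed averaging many networks. For two-layer networks, Dohmatob and Bietti (2022) studied the effect of initialization on gradient norms. Melamed et al. (2023) showed that initial gradients persist orthogonally to a data subspace. Our lower bound also applies when the data span the input space many times over.

**Wide Neural Networks.** We use the neural tangent kernel limit (Jacot et al., 2018; Arora et al., 2019) and the power series of compositional kernels (Daniely et al., 2016). The angle recursion behind Lemma A.1(a) was studied by Hayou et al. (2019) and Buchanan et al. (2021), and we do not claim that calculation as new. The action of high degrees as an implicit ridge penalty appears in Liang and Rakhlin (2020) and Montanari and Zhong (2022). Chen et al. (2024) studied the effect of the initial function on prediction error. The bump-function argument in Theorem 9(a) follows Rakhlin and Zhai (2019) and Buchholz (2022). Hou (2026) studied the related adversarial fragility of interpolating networks.

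**Sanity Checks for Saliency Maps.** Adebayo et al. (2018) proposed comparing the maps of trained and randomized models. Nie et al. (2018) showed that guided backpropagation partly reconstructs the input. Ye and Farnia (2025) asked how $\sigma$ affects these checks. Proposition 10 addresses this question for full model randomization.

## 3 PRELIMINARIES

### 3.1 Supervised Learning and Wide Neural Networks

The training set is $S=\{(x_i,y_i)\}_{i=1}^n$, with unit vectors $x_i\in\mathbb R^m$ and real labels. We write $X$ for the list of inputs. A network with $k$ hidden layers of width $N$ is

$$
h_0=x,\qquad h_l=\sqrt{2/N}\,\operatorname{ReLU}(W_lh_{l-1}),\qquad f^N(x)=\langle a,h_k\rangle .
$$

All weights start as independent standard Gaussians, and all are trained. Define

$$
\kappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{\pi},
$$

and let $\kappa_l$ be its $l$-fold composition. The covariance kernel and the tangent kernel are

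$$
K(u)=\kappa_k(u)=\sum_{j\ge0}p_ju^j,\qquad
\Theta(u)=\sum_{l=0}^k\kappa_l(u)\,\kappa_{k-l}'(\kappa_l(u))=\sum_{j\ge0}b_ju^j .
$$

The coefficients are nonnegative, with $\sum p_j=\sum jp_j=1$ and $\sum b_j=k+1$.

As $N\to\infty$, the initial network becomes a centered Gaussian field $f_0$ with covariance $K$. For a continuously differentiable loss $\ell$, step sizes $\eta_\tau$ and batches $B_\tau$, stochastic gradient descent (SGD) becomes

$$
f_{\tau+1}=f_\tau-\eta_\tau\sum_{i\in B_\tau}\ell'(f_\tau(x_i),y_i)\,\Theta(\cdot,x_i).\tag{2}
$$

We call $f=f_T$ the *trained network*. For full-batch descent on the squared loss, with constant step $\eta\le1/(n(k+1))$, this gives

$$
f=f_0+\Theta(\cdot,X)A\,(y-f_0(X)),\qquad
A=\Theta_X^{-1}\big(I-(I-\eta\Theta_X)^T\big).\tag{3}
$$

Here $\Theta_X$ is the kernel matrix and $T$ is the number of steps. The limit $T\to\infty$, in which $A=\Theta_X^{-1}$, is the *interpolating network*.

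### 3.2 Notations

We write $\hat v=v/\|v\|$. Functions on the sphere are extended homogeneously with degree one, as the network is. Accordingly, $F(v,v')=\|v\|\|v'\|F(\langle\hat v,\hat v'\rangle)$ for a kernel $F$. For a signed measure $\nu$, put $F(\nu,\nu)=\iint F\,d\nu\,d\nu$.

The reproducing kernel norm of $\Theta$ is $\|\cdot\|_\Theta$. The span of the functions $\Theta(\cdot,x_i)$ is $\mathcal H_X$, and $\mathcal I$ denotes interpolation from $\mathcal H_X$. On the reproducing kernel space, $\mathcal I$ is an orthogonal projection. Unless stated otherwise, the positive constants $c,C$ depend only on the separation parameter $\gamma$ below.

### 3.3 Saliency Maps

For $z\sim\mathcal N(0,I_m)$, define

$$
\operatorname{Sal}_\sigma f(x)=m^{-1/2}\,\mathbb E_z\nabla f(x+\sigma z/\sqrt m).
$$

This is **Simple-Grad** for $\sigma=0$ and **Smooth-Grad** for $\sigma>0$, in coordinates where pixels have unit mean square. For independent training runs $f,\tilde f$ and the regression function $f^*(x)=\mathbb E[y\mid x]$, set

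$$
\begin{aligned}
\epsilon^2_{\rm stability}(\sigma)&=\mathbb E\|\operatorname{Sal}_\sigma f(x)-\operatorname{Sal}_\sigma\tilde f(x)\|^2,\\
\epsilon^2_{\rm fidelity}(\sigma)&=\mathbb E\|\operatorname{Sal}_\sigma f(x)-\operatorname{Sal}_0f(x)\|^2,\\
\epsilon^2_{\rm discovery}(\sigma)&=\mathbb E\|\operatorname{Sal}_\sigma f(x)-\operatorname{Sal}_0f^*(x)\|^2.
\end{aligned}
$$

The first two are mean-square versions of the quantities measured in the experiments of Ye and Farnia (2025). The next proposition connects the limit (2) to finite networks. All proofs are in the Appendix.

**Proposition 1.** *Fix $m,k,S$ and a finite training schedule, and let $N\to\infty$. For $\sigma>0$, $\operatorname{Sal}_\sigma f^N(x)$ converges in distribution to $\operatorname{Sal}_\sigma f(x)$. For a uniform test point and Lipschitz $f^*$, the lower limits of $\epsilon_{\rm stability}(0)$ and $\epsilon_{\rm discovery}(0)$ are at least their values for $f$.*

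Thus our upper bounds for Smooth-Grad and our lower bounds for Simple-Grad both carry over to wide networks, in these senses.

## 4 STABILITY OF SALIENCY MAPS UNDER RETRAINING

We require that the inputs contain no near-duplicates up to sign. They may otherwise be arbitrary.

**Assumption 2.** For a fixed $\gamma\in(0,1)$:

(a) Any two of the $n+1$ unit vectors $x,x_1,\dots,x_n$ have inner product at most $1-\gamma$ in absolute value.

(b) $k\ge C$, $m\ge k^2$, $n\le e^{ck^2}$ and $0\le\sigma\le c$.

Throughout, $\Lambda=\log(nk)$. We first compute the noise present before training.

**Proposition 3.** *For $m\ge C$, $0\le\sigma,\sigma'\le c$ and $r=\sqrt{\sigma^2+\sigma'^2}$,*

$$
\mathbb E\langle\operatorname{Sal}_\sigma f_0(x),\operatorname{Sal}_{\sigma'}f_0(x)\rangle
=\Big(1+\frac{kr}{3\pi}\Big)^{-3}e^{O(r+m^{-1/4})}+O(1/m).
$$

### 4.1 Stability of Simple-Grad

The initial Simple-Grad map has mean-square norm one. Training removes almost none of this variance.

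**Theorem 4.** *Suppose Assumption 2 holds, and train by (2) with any labels, loss and schedule. For every fixed vector $V$,*

$$
\mathbb E\|\operatorname{Sal}_0f(x)-V\|^2\ge1-C\Big(\frac{\Lambda^{3/2}}{k^3}+\frac1m\Big).
$$

*For two independent initializations, on equal or different training sets satisfying the assumption, $\epsilon^2_{\rm stability}(0)$ is at least twice this bound.*

### 4.2 Stability of Smooth-Grad

The next theorem identifies the random part of the trained map at every admissible noise level.

**Theorem 5.** *Suppose Assumption 2 holds.*

*(a) Train by (3) for any $T\le\infty$, and let $\bar f$ be the mean of $f$ over initializations. Then*

$$
\mathbb E\|\operatorname{Sal}_\sigma(f-\bar f-f_0)(x)\|^2\le C\Big(\frac{\Lambda^{3/2}}{k^3}+\frac1m\Big).
$$

*If all $|y_i|\le1$, then also*

$$
\|\operatorname{Sal}_\sigma\bar f(x)-\operatorname{Sal}_0\bar f(x)\|^2
\le\frac{Cn}{m}\Big(\sigma^4\Big(1+\frac{\Lambda^{7/2}}k\Big)+k^{-16}\Big).
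$$

*(b) Train by single-sample SGD on a convex $\beta$-smooth loss, for any number of steps with $\eta_\tau\le2/(\beta(k+1))$. Let $f^\circ$ be the same run started from the zero function. Then*

$$
\mathbb E\|\operatorname{Sal}_\sigma(f-f^\circ-f_0)(x)\|^2
\le\frac{C(k+\Lambda^{3/2})}{m}\Big(\frac n{k^3}+\frac1k\Big).
$$

Part (b) covers the logistic loss. None of these bounds grows with training time.

**Corollary 6.** *In Theorem 5(a), let $k\to\infty$ with $\Lambda=o(k^2)$, $\sigma^2\Lambda\to0$ and $(k\sigma)^3=o(m)$. Then*

$$
\mathbb E\|\operatorname{Sal}_\sigma f(x)-\mathbb E\operatorname{Sal}_\sigma f(x)\|^2
=(1+o(1))\Big(1+\frac{\sqrt2\,k\sigma}{3\pi}\Big)^{-3}.
$$

Averaging the Simple-Grad maps of $M$ independently initialized networks gives variance $(1+o(1))/M$. Smoothing one network therefore reduces variance as much as training an ensemble of size $(1+\sqrt2k\sigma/(3\pi))^3$, whatever the labels or stopping time.

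### 4.3 Fidelity to the Network and to the Phenomenon

We now include the randomness of the training set and compare the map with the true gradient.

**Theorem 7.** *Let the samples and the test point be i.i.d., with a non-atomic input distribution $P$ and $\operatorname{Var}(y\mid x)\le1$. Suppose $f^*=\int\Theta(\cdot,v)g(v)\,dP(v)$ for some $g\in L^2(P)$. Assume 2(b), and let $\mathcal E$ be the event that 2(a) holds. The interpolating network satisfies*

$$
\mathbb E\,\mathbf 1_{\mathcal E}\Big[(f(x)-f^*(x))^2+\|\operatorname{Sal}_\sigma(f-f^*-f_0)(x)\|^2\Big]
\le C\Big(\frac{\Lambda^{3/2}}k+\frac{k^2(1+\|g\|_{L^2(P)}^2)}n\Big).
$$

When the right side is small, the predictions have forgotten the initialization, while the gradient retains it in full. This leads to our main result.

**Theorem 8.** *Let $P$ be uniform on the sphere and $\operatorname{Var}(y\mid x)\le1$. On the sphere, let $f^*$ be a polynomial of fixed degree $q$ with $\mathbb Ef^{*2}\le1$. Let $m\to\infty$ with $k\le\sqrt m$ and $k/(\log m)^{3/2}\to\infty$. Restrict expectations to the event that each run satisfies Assumption 2(a) with $\gamma=1/2$. This event has probability $1-e^{-\Omega(m)}$ in both cases below.*

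*(a) For every loss, schedule and $n\le e^{ck^2}$, we have $\epsilon^2_{\rm discovery}(0)\ge1/2$ for large $m$.*

*(b) For interpolating networks with $n=m^{2q+2}$, the mean-square prediction error tends to zero. If $\sigma\to0$ and $k\sigma/(3\pi)\to t\in[0,\infty]$, all three limits in (1) hold.*

In particular, Smooth-Grad is consistent whenever $1/k\ll\sigma\ll1$. At depth $\lfloor\sqrt m\rfloor$ it needs polynomially many samples, while Simple-Grad needs $e^{\Omega(m)}$.

The conflict between fidelity and discovery extends to every explanation method. In the setting of part (b), a method at root-mean-square distance $\varphi\le1$ from Simple-Grad is at distance at least $1-\varphi-o(1)$ from the true gradient, by the triangle inequality. The blend $(1-\varphi)\operatorname{Sal}_0+\varphi\operatorname{Sal}_\sigma$, with $1/k\ll\sigma\ll1$, attains this bound asymptotically.

## 5 TRAINING-SET RANDOMNESS AND SANITY CHECKS

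### 5.1 Label Noise at Fixed Depth

In Theorem 8(b), one could also repair Simple-Grad by subtracting the initial map. That repair fails in the large-sample limit, while smoothing still succeeds.

**Theorem 9.** *Fix $m\ge4$ and $k\ge2$. Let the inputs be uniform, let $f^*$ be smooth on the sphere, and add independent centered label noise of fixed positive variance. Consider interpolating networks on independent training sets. Their initial functions may be independent, identical or zero. With constants depending on all fixed quantities:*

*(a) $\epsilon_{\rm stability}(0)\ge c\,n^{1/(m-1)}$ for $n\ge2$.*

*(b) For fixed $x$ and $\sigma>0$, $\|\operatorname{Sal}_\sigma(f-f^*)(x)\|=O_P(n^{-1/2+1/(m-1)})$.*

Thus the instability of Simple-Grad grows without bound as data accumulate. If $\sigma$ decreases slowly enough with $n$, Smooth-Grad converges in probability to the true gradient.

### 5.2 Model Randomization

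**Proposition 10.** *Let $k,m\to\infty$ and $\sigma\to0$.*

*(a) If $k\sigma/m^{1/3}\to0$, the cosine between $\operatorname{Sal}_\sigma f_0(x)$ and any nonzero vector independent of $f_0$ tends to zero in probability.*

*(b) If $k\sigma/m^{1/3}\to\infty$, the absolute cosine between $\operatorname{Sal}_\sigma f_0(x)$ and $x$ tends to one in probability.*

Below the threshold, a freshly randomized network's map is nearly orthogonal to the trained map, so the randomization check is passed. Above it, independent untrained networks return the same picture up to sign and scale, namely the input. Visual agreement of heavily smoothed maps is therefore not, by itself, evidence that anything was learned.

## 6 CONCLUSION

We determined the stability-fidelity curve of Smooth-Grad for trained deep ReLU networks in the kernel limit. At the scale where the trade-off occurs, smoothing removes initialization noise and preserves the true gradient, which gives an exponential saving in samples. Our results take the width to infinity first and do not cover feature learning, convolutions or normalization layers. For finite-width Simple-Grad, we prove only the lower bounds in Proposition 1. Determining the corresponding curves when features are learned remains open.

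## References

Adebayo, J., et al. (2018). Sanity checks for saliency maps. *NeurIPS*.

Arora, S., et al. (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.

Arun, N., et al. (2021). Assessing the trustworthiness of saliency maps for localizing abnormalities in medical imaging. *Radiology: Artificial Intelligence*.

Balduzzi, D., et al. (2017). The shattered gradients problem. *ICML*.

Bietti, A. and Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.

Buchanan, S., Gilboa, D., and Wright, J. (2021). Deep networks and the multiple manifold problem. *ICLR*.

Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.

Chen, G., Li, Y., and Lin, Q. (2024). On the impacts of the random initialization in the neural tangent kernel theory. *NeurIPS*.

Daniely, A., Frostig, R., and Singer, Y. (2016). Toward deeper understanding of neural networks. *NeurIPS*.

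Dohmatob, E. and Bietti, A. (2022). On the (non-)robustness of two-layer neural networks in different learning regimes. Preprint.

Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better. *ICML*.

Hayou, S., Doucet, A., and Rousseau, J. (2019). On the impact of the activation function on deep neural networks training. *ICML*.

Hou, Y. (2026). Adversarial robustness of NTK neural networks. arXiv:2604.25965.

Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.

Liang, T. and Rakhlin, A. (2020). Just interpolate: Kernel "ridgeless" regression can generalize. *Annals of Statistics*.

Melamed, O., Yehudai, G., and Vardi, G. (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*.

Montanari, A. and Zhong, Y. (2022). The interpolation phase transition in neural networks. *Annals of Statistics*.

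Nie, W., Zhang, Y., and Patel, A. (2018). A theoretical explanation for perplexing behaviors of backpropagation-based visualizations. *ICML*.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Simonyan, K., Vedaldi, A., and Zisserman, A. (2013). Deep inside convolutional networks. arXiv:1312.6034.

Smilkov, D., et al. (2017). SmoothGrad: removing noise by adding noise. arXiv:1706.03825.

Woerl, A.-C., Disselhoff, J., and Wand, M. (2023). Initialization noise in image gradients and saliency maps. *CVPR*.

Ye, Z. and Farnia, F. (2025). Gaussian smoothing in saliency maps: The stability-fidelity trade-off in neural network interpretability. *AISTATS*. arXiv:2411.05837.

Yeh, C.-K., et al. (2019). On the (in)fidelity and sensitivity of explanations. *NeurIPS*.

## A Proofs

### A.1 Proof of Proposition 1

We use two standard facts about initialization. For fixed inputs $v,v'$, the inner products $\langle h_k(v),h_k(v')\rangle$ and $\langle\nabla_Wf^N(v),\nabla_Wf^N(v')\rangle$ converge in probability to $K(v,v')$ and $\Theta(v,v')$, where $W$ collects all weights (Daniely et al., 2016; Arora et al., 2019, Theorem 3.1). Since $a$ is Gaussian, the first fact gives convergence of finite-dimensional distributions to $f_0$.

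Fix an input and a radius $R$. We show that $\nabla_Wf^N$ changes by $o_P(1)$, uniformly over weight perturbations of Euclidean norm at most $R$. Put $z_l=W_lh_{l-1}$, $v_l=\partial f^N/\partial h_l$ and $\delta_l=\sqrt{2/N}M_lv_l$, where $M_l$ is the activation mask.

The weight matrices have operator norm $O_P(\sqrt N)$. Hence $\|h_l\|,\|\delta_l\|=O_P(1)$, each $z_l$ moves by $O_P(1)$, and each $h_l$ moves by $O_P(N^{-1/2})$. Only $O_P(N^{2/3})$ coordinates of $z_l$ start within $N^{-1/3}$ of zero or move by more than $N^{-1/3}$. So only that many mask entries change.

Next, $\|v_l\|_\infty=O_P(\sqrt{\log N})$ at initialization. For $l=k$ this holds because $v_k=a$. For $l<k$, condition on $z_{l+1}$ and all weights other than $W_{l+1}$. Euler's identity gives $\langle z_{l+1},\delta_{l+1}\rangle=f^N$. Therefore $v_l=W_{l+1}^\top\delta_{l+1}$ is conditionally Gaussian, with mean $f^Nh_l/\|h_l\|^2$ and covariance at most $\|\delta_{l+1}\|^2I$.

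The change in $\delta_l$ is consequently at most $O_P(N^{-1/6}\sqrt{\log N})$ plus $O_P(1)$ times the change in $\delta_{l+1}$. Downward induction and $\nabla_{W_l}f^N=\delta_lh_{l-1}^\top$ prove the claim.

By induction over training steps, the weights move by $O_P(1)$, and (2) holds at each fixed input up to $o_P(1)$. Thus $f^N\to f$ in finite-dimensional distributions. The operator norm bounds also give $\sup_{\|v\|=1}|f^N(v)-f_0^N(v)|=O_P(1)$, while $\mathbb Ef_0^N(v)^2=1$. So $\|f^N\|_{L^2}=O_P(1)$. Integrals of $f^N$ against bounded functions can then be approximated by Monte Carlo sums, uniformly in $N$, and hence converge jointly in distribution.

For $\sigma>0$, Gaussian integration by parts gives

$$
\operatorname{Sal}_\sigma h(x)=\sigma^{-1}\mathbb E[z\,h(x+\sigma z/\sqrt m)].\tag{4}
$$

After integrating out the radius, each coordinate is an integral of $h$ against a bounded function on the sphere. This proves the first statement.

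For the second, a homogeneous function $e$ with spherical harmonic components $e_j$ satisfies

$$
\mathbb E_x\|\nabla e(x)\|^2=\sum_j\big(1+j(j+m-2)\big)\|e_j\|_{L^2}^2.\tag{5}
$$

Apply Fatou's lemma with $e=f^N-f^*$ or $e=f^N-\tilde f^N$. ∎

### A.2 Estimates for Deep Kernels

**Lemma A.1.** *For $0<\theta\le\pi/2$:*

*(a) $K'(\cos\theta)=(1+k\theta/(3\pi))^{-3}e^{O(\theta)}$.*

*(b) $\Theta'(\cos\theta)\le C\min\{\theta^{-3},k^2/\theta\}$. Consequently $\Theta(\cdot,v)$ is $Ck^2$-Lipschitz for unit $v$.*

*For integers $1\le D\le ck^2$:*

*(c) We have $1-p_0\le C/k^2$, $b_0\ge ck$, and*

$$
\sum_{j\le D}jp_j\le\frac{CD^{3/2}}{k^3},\qquad
\sum_{j\le D}jb_j\le CD^{3/2},\qquad
\sum_{j>D}b_j\ge ck.
$$

*(d) $p_j\le Cb_j/k^3$ for $1\le j\le D$.*

*Proof.* (a) Put $\theta_l=\arccos\kappa_l(\cos\theta)$ and $G_l=\kappa_l'(\cos\theta)=\prod_{i<l}(1-\theta_i/\pi)$. From $\kappa(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ we obtain

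$$
0<\theta_{l+1}<\theta_l,\qquad
\theta_{l+1}=\theta_l-\frac{\theta_l^2}{3\pi}+O(\theta_l^3).
$$

Thus $1/\theta_{l+1}-1/\theta_l$ equals $1/(3\pi)+O(\theta_l)$, and by continuity it lies between two positive constants. Summing gives

$$
\theta/\theta_l=(1+l\theta/(3\pi))e^{O(\theta)},\qquad \sum_l\theta_l^2=O(\theta).
$$

Also $1-\theta_l/\pi=(\theta_{l+1}/\theta_l)^3e^{O(\theta_l^2)}$. Multiplying over $l<k$ proves (a).

(b) Put $Q_l=G_k/G_l\le1$, so that $\Theta=\sum_l\kappa_lQ_l$. Differentiation gives

$$
\Theta'(\cos\theta)=(k+1)G_k+\sum_{l=0}^k\kappa_lQ_l\sum_{i=l}^{k-1}\frac{G_i}{(\pi-\theta_i)\sin\theta_i}.
$$

The inner summand is of order $\theta^{-1}(1+i\theta)^{-2}$, which gives the bound $Ck^2/\theta$. The inner sum is also at most $C\theta^{-2}(1+l\theta)^{-1}$, while $Q_l\le C(1+l\theta)^3/(1+k\theta)^3$. Therefore

$$
\Theta'(\cos\theta)\le C\theta^{-2}\frac{k+1}{1+k\theta}\le C\theta^{-3}.
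$$

The Lipschitz bound follows from $\|\nabla\Theta(\cdot,v)\|\le|\Theta(u)|+\sqrt{1-u^2}\,\Theta'(|u|)$.

(c) At $\theta=\pi/2$, we have $1-p_0=1-\cos\theta_k\le C/k^2$. Moreover $\kappa_lQ_l\ge c$ for $l\ge k/2$, so $b_0\ge ck$.

Now take $\theta=D^{-1/2}$ and $u=\cos\theta$. Then $u^D\ge1/2$, so the first two sums are at most $2K'(u)$ and $2\Theta'(u)$. Apply (a) and (b). Since $k\theta\ge1$, for $l\le k/2$ we have $Q_l\le\exp(-\sum_{i=l}^{k-1}\theta_i/\pi)\le e^{-c}$. Hence

$$
ck\le\Theta(1)-\Theta(u)\le(1-u)\sum_{j\le D}jb_j+\sum_{j>D}b_j
\le C\sqrt D+\sum_{j>D}b_j.
$$

This proves the last bound when $D/k^2$ is small enough.

(d) Fix $l\in[k/3,2k/3]$. Write $F(v)=\kappa_{k-l}'(v)=\sum_Ja_Jv^J$ and $v_0=\kappa_l(0)$. Then $K'=F(\kappa_l)\kappa_l'$. The derivative of the $l$-th term of $\Theta$ dominates $v_0F'(\kappa_l)\kappa_l'$ coefficient by coefficient.

Start the angle recursion at $\arccos v_0\asymp1/k$. Then

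$$
\frac{F'(v_0)}{F(v_0)}=\sum_{i<k-l}\frac{G_i}{(\pi-\theta_i)\sin\theta_i}\asymp k^2.
$$

Let $\mu_i$ be the mean of $J$ under the weights $a_Jv_0^JJ(J-1)\cdots(J-i+1)$. The falling factorial is nondecreasing on the nonnegative integers, so $\mu_i\ge\mu_0=v_0F'(v_0)/F(v_0)$. For $i\le D$ and $D/k^2$ small enough,

$$
\frac{v_0F^{(i+1)}(v_0)}{F^{(i)}(v_0)}=\mu_i-i\ge ck^2.
$$

Expand $F(\kappa_l)$ and $F'(\kappa_l)$ in powers of $\kappa_l-v_0$. This series has nonnegative coefficients and no constant term, so only powers $i\le D$ affect degrees up to $D$. In those degrees, $v_0F'(\kappa_l)\kappa_l'$ therefore dominates $ck^2K'$. Summing over the order $k$ choices of $l$ proves (d). ∎

### A.3 Proof of Proposition 3

Consider a homogeneous Gaussian field $h$ with covariance $F$, and let $u=\langle\hat v,\hat v'\rangle$. Differentiating the covariance in both arguments and taking the trace gives

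$$
\mathbb E\langle\nabla h(v),\nabla h(v')\rangle
=mF'(u)+uF(u)-u^2F'(u)-u(1-u^2)F''(u),\tag{6}
$$

where the last term is zero at $u=1$. For $F=K$, the last three terms total at most $4$ in absolute value. Indeed, $\sum jp_j=1$ and $(j-1)|u|^{j-2}(1-|u|)\le1$ for $j\ge2$.

Take $v=x+\sigma z/\sqrt m$ and $v'=x+\sigma'z'/\sqrt m$ with independent $z,z'$. Outside an event of probability $Ce^{-c\sqrt m}$, the Gram matrix of $x,z/\sqrt m,z'/\sqrt m$ is entrywise within $m^{-1/4}$ of the identity. The angle between $v$ and $v'$ is then $r(1+O(r+m^{-1/4}))$. Average (6), divide by $m$, and apply Lemma A.1(a). ∎

### A.4 Saliency Maps of Functions Spanned by the Data

Under Assumption 2, take $D=\lceil C_0\Lambda\rceil$, with $C_0=C_0(\gamma)$ large enough that

$$
\omega:=\max_{j>D}(1+j)(1-\gamma/2)^{j-1}\le(nk)^{-10}.
$$

Choose the constants in Assumption 2(b) so that Lemma A.1 applies to $D$, $e^{-m/2}\le(nk)^{-10}$, and $\sigma\le\gamma/8$. Superscripts $\le$ and $>$ denote the parts of a power series of degree at most $D$ and above $D$.

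The kernel $u^j$ has feature map $\phi_j(v)=\|v\|\hat v^{\otimes j}$. If $e$ has radial and tangential parts $e_\parallel,e_\perp$ at $v$, then

$$
\|\partial_e\phi_j(v)\|^2=\|e_\parallel\|^2+j\|e_\perp\|^2.\tag{7}
$$

For a unit second argument, the gradient of this kernel has norm at most $(1+j)|u|^{j-1}$ when $j\ge1$.

**Lemma A.2.** *Under Assumption 2:*

*(a) The following hold for $X$, and also for $X$ with $x$ appended:*

$$
\Theta_X\succeq ckI,\qquad
K_X\preceq\mathbf1\mathbf1^\top+Ck^{-3}\Theta_X,\qquad
\mathbf1^\top\Theta_X^{-1}\mathbf1\le C/k.
$$

*(b) The map $L:h\mapsto\operatorname{Sal}_\sigma h(x)$ on $(\mathcal H_X,\|\cdot\|_\Theta)$ satisfies*

$$
\|L\|_{\rm HS}^2\le CD^{3/2},\qquad
\|L\|_{\rm op}^2\le C(k+D^{3/2})/m.
$$

*(c) For $h\in\mathcal H_X$,*

$$
\|\operatorname{Sal}_\sigma h(x)-\operatorname{Sal}_0h(x)\|^2
\le C\big(\sigma^4(k+D^{7/2})+k^{-16}\big)\|h\|_\Theta^2/m.
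$$

*Proof.* (a) For $F\in\{K,\Theta\}$, put $t_F=F^>(1)$. The matrix $F_X^>$ has diagonal $t_F$ and off-diagonal entries at most $\omega t_F$ in absolute value. Hence, with or without $x$ appended,

$$
(1-n\omega)t_FI\preceq F_X^>\preceq(1+n\omega)t_FI.\tag{8}
$$

Lemma A.1(c) gives $t_\Theta\ge ck$ and $t_K\le C/k^2$. This proves the first inequality, and the second for the high degrees. Lemma A.1(d) handles degrees $1,\dots,D$, and $p_0\le1$ handles degree zero. The third inequality follows from $\Theta_X\succeq b_0\mathbf1\mathbf1^\top$.

(b) Write $h=\sum_i\alpha_i\Theta(\cdot,x_i)$. By (a), $\|\alpha\|_1\le C\sqrt n\|h\|_\Theta$. With $\Phi=(\sqrt{b_j}\phi_j)_{j\le D}$, the low-degree part is

$$
h^\le=\langle\psi,\Phi\rangle,\qquad \psi=\sum_i\alpha_i\Phi(x_i),\qquad \|\psi\|\le\|h\|_\Theta.
$$

Let $v=x+\sigma z/\sqrt m$ and $\Omega=\{\|z\|\le2\sqrt m\}$, so that $\Pr(\Omega^c)\le e^{-m/2}$. On $\Omega$ we have $|\langle\hat v,x_i\rangle|\le1-\gamma/2$, and hence $\|\nabla\Theta^>(v,x_i)\|\le(k+1)\omega$. On $\Omega^c$, use the Lipschitz bound of Lemma A.1(b). Together these give

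$$
\sqrt m\,Lh=\mathbb E[\mathbf1_\Omega\nabla h^\le(v)]+\mathcal Rh,
\qquad \|\mathcal R\|_{\rm op}\le Ck^{-8}.\tag{9}
$$

By (7) and Lemma A.1(c), the Jacobian of $\Phi$ has squared operator norm at most $C(k+D^{3/2})$ and squared Hilbert-Schmidt norm at most $C(k+mD^{3/2})$. The linear map $\mathcal R$ has rank at most $m$. Both bounds follow.

(c) Let $3/4\le\|v\|\le5/4$ and $\|e\|=1$. The function $\zeta\mapsto\phi_j(v+\zeta e)$ extends holomorphically to $|\zeta|\le1/(4\sqrt{1+j})$ and is bounded there by $C$. To see this, write $v+\zeta e=p+ise$ with $p,s$ real. The squared Hermitian norm of this vector is $\|p\|^2+s^2$, while the sum of the squares of its coordinates has real part $\|p\|^2-s^2>0$. So the extension has norm at most $C(1+Cs^2)^{j/2}\le C$.

Cauchy's estimate and polarization bound the third derivative of $\phi_j$ by $C(1+j)^{3/2}$. The third derivative of $h^\le$ is therefore at most $C(k+D^{7/2})^{1/2}\|h\|_\Theta$ on this annulus. Subtract (9) at noise level zero from (9) at level $\sigma$, and expand $\nabla h^\le(v)$ about $x$. The linear term vanishes because $\Omega$ is symmetric. The remainder gives (c). ∎

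### A.5 Proof of Theorem 4

Write $f_0=f_0^\le+f_0^>$, with independent Gaussian fields of covariances $K^\le$ and $K^>$. Condition on $f_0^\le$, on $f_0^>(X)$ and on the schedule. By (2), this determines $f-f_0$. It therefore suffices to bound the conditional variance of $\nabla f_0^>(x)$ from below.

By (7), its unconditional total variance is at least $(m-1)\sum_{j>D}jp_j$. Its covariance with each $f_0^>(x_i)$ has norm at most $\omega t_K$. By Gaussian conditioning and (8), the observations remove at most $2n\omega^2t_K$ of the variance. After division by $m$, the remainder is at least

$$
\Big(1-\frac1m\Big)\Big(1-\sum_{j\le D}jp_j\Big)-\frac{2n\omega^2}{m}
\ge1-C\Big(\frac{D^{3/2}}{k^3}+\frac1m\Big).
$$

Mean-square distance to any vector is at least the variance. For two runs, condition in this way on both. The remaining fields are independent, so their variances add. ∎

### A.6 Proofs of Theorem 5 and Corollary 6

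Use the orthonormal coordinates $\Theta_X^{1/2}\alpha$ on $\mathcal H_X$. By Lemma A.2(a), the vector $Z=\Theta_X^{-1/2}f_0(X)$ satisfies

$$
\operatorname{Cov}Z\preceq Ck^{-3}I+ww^\top,\qquad
w=\Theta_X^{-1/2}\mathbf1,\qquad \|w\|^2\le C/k.\tag{10}
$$

(a) By (3), $\bar f=\Theta(\cdot,X)Ay$. The function $f_0+\bar f-f$ lies in $\mathcal H_X$ and has coordinates $\Theta_X^{1/2}A\Theta_X^{1/2}Z$. The matrix applied to $Z$ is a contraction. Hence

$$
\mathbb E\|L(f-\bar f-f_0)\|^2
\le Ck^{-3}\|L\|_{\rm HS}^2+Ck^{-1}\|L\|_{\rm op}^2.
$$

Lemma A.2(b) and $m\ge k^2$ give the first claim. For bounded labels, $\|\bar f\|_\Theta^2\le y^\top\Theta_X^{-1}y\le Cn/k$. Lemma A.2(c) gives the second.

(b) Let $f^\dagger$ be the run started from $\mathcal If_0$. Since $f_0$ and $\mathcal If_0$ agree on $X$, we have $f-f_0=f^\dagger-\mathcal If_0$.

Each functional $h\mapsto\ell(h(x_i),y_i)$ is convex and $\beta(k+1)$-smooth on $\mathcal H_X$. A gradient step of size at most $2/(\beta(k+1))$ on such a functional is nonexpansive (Hardt et al., 2016). Therefore

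$$
\|f^\dagger-f^\circ\|_\Theta\le\|\mathcal If_0\|_\Theta=\|Z\|,
\qquad \|f-f_0-f^\circ\|_\Theta\le2\|Z\|.
$$

By (10), $\mathbb E\|Z\|^2\le C(n/k^3+1/k)$. Apply the bound on $\|L\|_{\rm op}$.

Under the hypotheses of Corollary 6, both $\Lambda^{3/2}/k^3$ and $1/m$ are $o((1+k\sigma)^{-3})$. The corollary follows from part (a), Proposition 3 and the triangle inequality in $L^2$. ∎

### A.7 Proof of Theorem 7

Write $y_i=f^*(x_i)+\xi_i$ and $f_n^*=n^{-1}\sum_ig(x_i)\Theta(\cdot,x_i)$. Since $f_n^*\in\mathcal H_X$ is a sample mean with expectation $f^*$,

$$
\mathbb E\|f_n^*-f^*\|_\Theta^2\le(k+1)\|g\|^2/n.\tag{11}
$$

*Saliency maps.* On $\mathcal E$, decompose

$$
f-f^*-f_0=-\mathcal If_0+\mathcal I\xi+\mathcal I(f^*-f_n^*)+(f_n^*-f^*).
$$

We bound the mean-square saliency of each term.

1. The first is covered by Theorem 5(a).
2. Given the inputs, $\Theta_X^{-1/2}\xi$ is centered with covariance at most $CI/k$. The second term contributes at most $C\|L\|_{\rm HS}^2/k\le CD^{3/2}/k$.
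3. By (11) and the operator norm bound, the third contributes at most $Ck^4\|g\|^2/(mn)$.
4. The saliency of the fourth is a centered sample mean. Differentiation under the integral is valid because $P$ has no atoms and $\Theta(\cdot,v)$ is $Ck^2$-Lipschitz. Its variance is also at most $Ck^4\|g\|^2/(mn)$.

Since $m\ge k^2$, these bounds have the required form.

*Predictions.* Put $w=\Theta_X^{-1}\Theta(X,x)$ and $\nu=\sum_iw_i\delta_{x_i}-\delta_x$. Then

$$
f(x)-f^*(x)=\langle w,\xi\rangle-\nu(f_0)+(\mathcal If^*-f^*)(x).
$$

The weights $w$ minimize $\Theta(\nu,\nu)$. Compare them with the uniform weights $1/n$, which cancel degree zero. By (8) and Lemma A.1(c),

$$
b_0\Big(\sum_iw_i-1\Big)^2+(1-n\omega)t_\Theta(1+\|w\|^2)
\le CD^{3/2}+(1+n\omega)t_\Theta(1+1/n).
$$

Hence $(\sum_iw_i-1)^2+\|w\|^2\le C(D^{3/2}/k+1/n)$, which controls $\langle w,\xi\rangle$. Comparison with zero weights gives $\Theta(\nu,\nu)\le k+1$. So Lemma A.2(a) yields

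$$
\mathbb E_{f_0}\nu(f_0)^2=K(\nu,\nu)\le\Big(\sum_iw_i-1\Big)^2+C/k^2.
$$

Finally, $|(\mathcal If^*-f^*)(x)|^2\le(k+1)\|f_n^*-f^*\|_\Theta^2$, and (11) completes the proof. ∎

### A.8 Proof of Theorem 8

Two independent uniform unit vectors have absolute inner product above $1/2$ with probability at most $2e^{-m/8}$. A union bound gives the claimed probability of separation when $c$ is small. Part (a) follows from Theorem 4, applied conditionally on the data with $V=\operatorname{Sal}_0f^*(x)$.

For (b), we first verify the condition on $f^*$ in Theorem 7. The coefficients of $\kappa$ are positive in degree one and in all even degrees, so every coefficient of $\kappa_2$ is positive. From $K=\kappa_{k-2}\circ\kappa_2$ and Lemma A.1(a), for $1\le j\le q$,

$$
p_j\ge\kappa_{k-2}'(\kappa_2(0))\,[u^j]\kappa_2(u)\ge c_qk^{-3}.
$$

Lemma A.1(c,d) then gives $b_j\ge c_q$ for $0\le j\le q$. On harmonics of degree $j$, the kernel $u^j$ has eigenvalue $j!/[m(m+2)\cdots(m+2j-2)]$. All other powers contribute nonnegative eigenvalues. Thus the required $g$ exists, with $\|g\|\le C_qm^q$.

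With $n=m^{2q+2}$, the bound of Theorem 7 tends to zero uniformly in $\sigma$. This proves convergence of the predictions.

Next we bound the smoothing bias of the target. On the sphere, $V=\operatorname{Sal}_0f^*$ is a polynomial vector field of degree at most $q+1$. By (5), $\mathbb E\|V\|^2\le C_q$. Let $v$ be the direction of $x+\sigma z/\sqrt m$, and let $\theta$ be its angle with $x$. Given $\theta$, the arc from $x$ to $v$ has a rotation-invariant law. Integrating along the arc gives

$$
\mathbb E\|V(v)-V(x)\|^2
\le\mathbb E\theta^2\,\frac{(q+1)(q+m-1)}{m-1}\,\mathbb E\|V\|^2
\le C_q\sigma^2.
$$

By Jensen's inequality and Theorem 7, in mean square on the separation event,

$$
\operatorname{Sal}_\sigma f(x)=\operatorname{Sal}_0f^*(x)+\operatorname{Sal}_\sigma f_0(x)+o(1).
$$

The initial fields are centered and independent of each other and of the data. Proposition 3, applied to the pairs $(0,0)$, $(\sigma,0)$ and $(\sigma,\sigma)$, now gives (1). ∎

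### A.9 Proof of Theorem 9

Put $d=m-1\ge3$. Bietti and Bach (2021) proved that, for fixed $m$ and at least two hidden layers, the eigenvalue of $\Theta$ on harmonics of degree $j$ is of order $j^{-m}$ as $j\to\infty$. All eigenvalues are positive, since all $b_j>0$. Thus $\|\cdot\|_\Theta$ is equivalent to the Sobolev norm $H^{m/2}$ on the sphere.

A combination of disjoint smooth bumps of radius $r$, with heights $a_i$, has squared $H^s$ norm at most $Cr^{d-2s}\sum_ia_i^2$. This follows by scaling for integer $s$, and by interpolation otherwise. At $s=m/2$, the bound is $C\sum_ia_i^2/r$.

(a) Let $U_i\in\mathcal H_X$ satisfy $U_i(x_j)=\mathbf1\{i=j\}$, and let $r_i$ be the nearest-neighbor distance of $x_i$. Comparison with one bump gives $\|U_i\|_\Theta^2\le C/r_i$.

Harmonics of degree $j$ have multiplicity $O(j^{d-1})$. By Cauchy-Schwarz, the part of $U_i$ above degree $J$ has supremum norm at most $C(Jr_i)^{-1/2}$. Choose $J\asymp1/r_i$ so that this is at most $1/4$. Since $U_i$ takes both values $0$ and $1$, its part in degrees $1,\dots,J$ has supremum norm at least $1/4$. Another application of Cauchy-Schwarz gives

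$$
\frac1{16}\le C\sum_{j=1}^Jj^{d-3}\,\|\nabla U_i\|_{L^2}^2,
\qquad\text{so}\qquad \|\nabla U_i\|_{L^2}^2\ge cr_i^{d-2}.
$$

With probability at least $1/2$, $r_i\ge cn^{-1/d}$. Condition on everything except the first run's label noise. Its contribution to the variance shows that

$$
\epsilon^2_{\rm stability}(0)\ge c\sum_i\mathbb E\|\nabla U_i\|_{L^2}^2\ge cn^{2/d}.
$$

(b) By (4), each coordinate of $\operatorname{Sal}_\sigma h(x)$ equals $\int hg\,dP$ for a bounded $g$. Let $w$ minimize $\Theta(\nu,\nu)$, where $\nu=\sum_iw_i\delta_{x_i}-gP$. Then $\int(\mathcal Ih)g\,dP=\langle w,h(X)\rangle$. The error in this coordinate is therefore

$$
\langle w,\xi\rangle+\nu(f^*)-\nu(f_0).
$$

Let $\nu^0$ correspond to the Monte Carlo weights $w_i^0=g(x_i)/n$. Orthogonality gives

$$
\Theta(\nu,\nu)+(w-w^0)^\top\Theta_X(w-w^0)=\Theta(\nu^0,\nu^0)=O_P(1/n).
$$

Since $\|f^*\|_\Theta<\infty$ and $K\preceq\Theta$, both $\nu(f^*)$ and $\nu(f_0)$ are $O_P(n^{-1/2})$.

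The bump estimate gives $\Theta_X\succeq cr_{\min}I$, where $r_{\min}=\min_ir_i$. A union bound gives $1/r_{\min}=O_P(n^{2/d})$. Hence $\|w\|^2=O_P(n^{-1+2/d})$. Given the inputs, $\langle w,\xi\rangle$ is centered with variance $O(\|w\|^2)$, which proves (b). ∎

### A.10 Proof of Proposition 10

(a) The centered Gaussian vector $\operatorname{Sal}_\sigma f_0(x)$ has a law invariant under rotations fixing $x$. By (7), $\nabla f_0(v)$ has identity covariance at every $v$. So the component of the map along $x$ has variance at most $1/m$. By Proposition 3, the total variance is much larger than $1/m$. The vector is therefore dominated by an isotropic Gaussian in the $(m-1)$-dimensional space $x^\perp$, and its cosine with any independent vector tends to zero.

(b) Write $f_0(v)=\sqrt{p_0}\,\xi\|v\|+h(v)$, where $\xi$ is standard Gaussian and $h$ has covariance $F=K-p_0$. By symmetry, the map of the first term is $(1+o(1))\xi x/\sqrt m$.

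Apply (6) to $h$. We have $|F|\le C/k^2$. For $0\le u<1$, convexity of $K'$ gives

$$
(1-u^2)K''(u)\le4K'((1+u)/2).
$$

Outside an event of probability $Ce^{-c\sqrt m}$, two noisy copies of $x$ are at an angle of order $\sigma$. Lemma A.1(a) therefore yields

$$
\mathbb E\|\operatorname{Sal}_\sigma h(x)\|^2
\le C(k\sigma)^{-3}+\frac{C}{mk^2}+Ce^{-c\sqrt m}=o(1/m).
$$

The multiple of $x$ dominates in probability, which proves the claim. ∎
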